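# SHORT CONSISTENCY PROOFS FOR LOCAL MEAN ESTIMATORS OF THE GRADIENT OF A DENSITY

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

The displacement of a local sample mean from the centre of its window estimates $\nabla f/f$, where $f$ is the density. Fukunaga and Hostetler [7] called this displacement the mean shift. Csáki and Vincze [6] used it in one dimension, through a lemma of Vincze [15], to estimate Fisher's information, which Bhattacharya [1] had estimated with kernels.

Winzer [16] treated several dimensions. Her main theorem states that the normalized displacement in a shrinking box is consistent, stochastically and with probability one, whenever $f$ is positive and differentiable at the point and the box shrinks slowly enough. Her proof bounds high moments of a sample mean by a generating function argument, and needs a further lemma on negative moments of the binomial law.

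Müller and Yan [11] and Strähl, Ziegel and Dümbgen [14] studied more general local moments. The latter expand kernel averages for $f$ and its derivatives, with four bounded derivatives assumed in the asymptotic theory. Other estimators of the information are analysed in [4] and [10].

We prove the main theorem of [16] from a single inequality, which gives both modes of convergence. No moment expansion is needed, and the random denominator is never estimated. We also give short proofs of the two other theorems of [16], keeping their numbering. The results are:

a) consistency at a point, under the original hypotheses and with a wider range of box sizes for convergence with probability one (Theorem 2.1);

b) consistency for $E\psi(\nabla f/f)$, when $\psi$ has bounded second derivatives and $f$ is a differentiable density on a box with finite information (Theorem 3.1);

c) consistency with probability one in the learning model with $N=o(n^{1/4})$ cells, for positive continuously differentiable densities whose information is finite and continuous at the given parameter (Theorem 4.1).

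The conditions on the information in b) and c) are not printed in [16]. The proofs there use instead a uniform bound on the population displacements. Remarks 3.1 and 4.1 show that our proofs cover that case too, and that the printed statements do need an additional condition.

The estimators, the separation of bias from random error, and Lemma 1.1 a) with its Taylor argument are those of [16]. The integration by parts in Lemma 1.1 b) is a version for boxes of the relation between the flat and Epanechnikov kernels [5], [7]. Conditioning on the cells of the observations is standard for partitioning estimates [8], and estimating $f'/f$ in quadratic mean under finite information is familiar from adaptive estimation [2]. Our contribution is the shorter route through these ideas.

## 1. A LEMMA ON CENTRES OF MASS

Let $X$ have density $f$ on $\mathbb R^p$. Put $s=\nabla f/f$, with $s=0$ where $f=0$. Let $C$ be a box with middle point $m$, sides $\Delta_1,\dots,\Delta_p$ and volume $|C|=h^p$. Our boxes shrink so that

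$$h\to0,\qquad \Delta_j\Big/\Big(\sum_k\Delta_k^2\Big)^{1/2}\to a_j>0. \tag{1.1}$$

Put $b_j=a_j^{-2}\prod_k a_k^{2/p}$ and $\kappa_j=12\,b_j/|C|^{2/p}$. Since $\Delta_j^2/h^2\to1/b_j$, we have

$$\Delta_j\asymp h,\qquad \kappa_j\Delta_j^2\to12 .$$

With $*$ denoting the componentwise product, the population displacement is

$$t(C)=\kappa*\big(E[X\mid X\in C]-m\big),$$

or $0$ if $P(X\in C)=0$. The letters $K$ and $c$ denote positive constants that do not depend on the sample size or the box. Inequalities are meant for $h$ small enough.

**LEMMA 1.1.**

a) *If $f$ is positive and differentiable at $P_0\in C$, then $P(X\in C)\sim f(P_0)h^p$ and $t(C)\to s(P_0)$.*

b) *If $f$ is differentiable in the interior of $C$ and $P(X\in C)>0$, then $|t_j(C)|\le K\,E\big[\,|s_j(X)|\mid X\in C\big]$.*

**PROOF.** a) Uniformly on $C$,

$$f(x)=\alpha+\nabla f(P_0)\cdot(x-m)+o(h),$$

where $\alpha=f(P_0)+\nabla f(P_0)\cdot(m-P_0)\to f(P_0)$. Under the uniform law on $C$, the coordinates of $x-m$ are centred and independent, with variances $\Delta_j^2/12$. Hence

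$$\frac1{|C|}\int_Cf=f(P_0)+o(1),\qquad \frac1{|C|}\int_C(x_j-m_j)f=\frac{\Delta_j^2}{12}\,\partial_jf(P_0)+o(h^2).$$

Divide the second equation by the first and multiply by $\kappa_j$.

b) We may assume that the right side is finite. At interior zeros of $f$ the gradient vanishes, so $\partial_jf=s_jf$ is integrable on $C$. An everywhere differentiable function of one variable with integrable derivative is absolutely continuous [13, Theorem 7.21]. We can therefore integrate by parts on almost every segment parallel to the $j$-th axis.

The weight $w=\frac12\big(\Delta_j^2/4-(x_j-m_j)^2\big)$ vanishes at both ends of such a segment, and $\partial_jw=-(x_j-m_j)$. Thus

$$\int_C(x_j-m_j)f=\int_Cw\,s_j\,f .$$

Since $0\le\kappa_jw\le\kappa_j\Delta_j^2/8\le K$, the result follows. ∎

Only part a) is needed for the main theorem.

## 2. THE ESTIMATION OF $\nabla f/f$ AT A POINT

Let $X_1,X_2,\dots$ be independent copies of $X$. Suppose that $\nu$ of the first $n$ lie in $C$, and let $\bar X_C$ be their mean. The estimator is

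$$T(C)=\kappa*(\bar X_C-m)=\frac{\bar X_C-m}{\frac1{12}|C|^{2/p}}*b ,$$

or $0$ if $\nu=0$.

We use Hoeffding's inequality [9]: if $\bar W$ is the mean of $\nu$ independent copies of a variable with values in an interval of length $L$, then

$$P(|\bar W-E\bar W|>\eta)\le2\exp(-2\nu\eta^2/L^2). \tag{2.1}$$

**THEOREM 2.1.** *Let $f$ be positive and differentiable at $P_0$, and let the boxes $C_n\ni P_0$ satisfy (1.1). Then $T(C_n)\to\nabla f(P_0)/f(P_0)$*

a) *stochastically, if $n|C_n|^{1+2/p}\to\infty$;*

b) *with probability one, if $n|C_n|^{1+2/p}/\log n\to\infty$, and in particular if $|C_n|=n^{-\epsilon p/(p+2)}$ with $0<\epsilon<1$.*

**PROOF.** By Lemma 1.1 a), it suffices to show that $T_j-t_j\to0$ for each $j$. Fix $\eta>0$ and condition on which observations fall in $C_n$. Then $T_j$ is the mean of $\nu$ independent copies of a variable with expectation $t_j$, taking values in an interval of length $\kappa_j\Delta_j\le K/h$. By (2.1),

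$$P(|T_j-t_j|>\eta\mid\nu)\le2e^{-ch^2\nu},$$

and this holds trivially for $\nu=0$.

The count $\nu$ is binomial with parameters $n$ and $\pi=P(X\in C_n)$. So, for $0\le u\le1$,

$$Ee^{-u\nu}=\big(1-\pi(1-e^{-u})\big)^n\le e^{-n\pi u/2}. \tag{2.2}$$

Take $u=ch^2$. Since $\pi\sim f(P_0)h^p$, we obtain, with a new constant $c$,

$$P(|T_j-t_j|>\eta)\le2\exp\big(-c\,n|C_n|^{1+2/p}\big).$$

This bound tends to zero under a). Under b) it is summable, and the Borel–Cantelli lemma applies. ∎

## 3. ESTIMATION OF INFORMATION FUNCTIONALS

Now let $f$ vanish outside a fixed box $C$. Divide $C$ into $N=N_n\to\infty$ congruent cells $C_i$ satisfying (1.1), so that $h^p=|C|/N$. Write $T_i=T(C_i)$ and $t_i=t(C_i)$, and let $\nu_i$ be the number of observations in $C_i$.

**THEOREM 3.1.** *Let $f$ be differentiable in the interior of $C$, with $E|s(X)|^2<\infty$. Let $\psi:\mathbb R^p\to\mathbb R$ be twice differentiable with bounded second derivatives. If $N=o(n^{p/(p+2)})$, then*

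$$\Psi_n=\sum_{i=1}^N\psi(T_i)\frac{\nu_i}n\longrightarrow E\psi(s(X))$$

*in $L^1$, and hence stochastically.*

**PROOF.** Put $T(x)=T_i$ and $t(x)=t_i$ for $x\in C_i$. The sum over cells is then a sum over observations,

$$\Psi_n=\frac1n\sum_{k=1}^n\psi(T(X_k)),$$

whose terms have a common law. We show that $T(X_1)\to s(X_1)$ in $L^2$.

Given the cells of the observations, each component of $T_i$ has the corresponding component of $t_i$ as its mean, and has variance at most $K/(h^2\nu_i)$. The factor $\nu_i$ cancels, and empty cells contribute nothing:

$$E|T(X_1)-t(X_1)|^2=\frac1n\sum_iE\big[\nu_i|T_i-t_i|^2\big]\le\frac{KN}{nh^2}=O\Big(\frac{N^{1+2/p}}n\Big)\to0.$$

By Lemma 1.1 a), $t(X_1)\to s(X_1)$ with probability one. By Lemma 1.1 b) and Jensen's inequality,

$$|t(X_1)|^2\le K\,E\big[\,|s(X_1)|^2\mid\text{the cell of }X_1\big].$$

Conditional expectations of a fixed integrable variable are uniformly integrable. Hence $t(X_1)\to s(X_1)$ in $L^2$, and so $T(X_1)\to s(X_1)$ in $L^2$.

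Taylor's formula gives $|\psi(y)-\psi(z)|\le K(1+|z|)|y-z|+K|y-z|^2$. By symmetry and Cauchy's inequality,

$$E\Big|\Psi_n-\frac1n\sum_k\psi(s(X_k))\Big|\le E\big|\psi(T(X_1))-\psi(s(X_1))\big|\to0 .$$

Since $\psi(s(X))$ is integrable, the law of large numbers finishes the proof. ∎

**COROLLARY 3.1.** *Let the density of $X$ and the partition satisfy the hypotheses of Theorem 3.1. For a scalar location parameter common to all coordinates, $\sum_i(\sum_jT_{ij})^2\nu_i/n$ converges stochastically to the information. For a vector location parameter, $\sum_iT_{ij}T_{ik}\,\nu_i/n$ converges stochastically to the $(j,k)$ entry of the information matrix.*

**PROOF.** The derivatives of the log density with respect to the parameter are $-\sum_js_j$ and $-s_j$, respectively. Take $\psi(y)=(\sum_jy_j)^2$ and $\psi(y)=y_jy_k$. ∎

**REMARK 3.1.** The proof in [16] uses that the $t_i$ are uniformly bounded. By Lemma 1.1 a), this makes $s(X)$ bounded, so it implies our hypothesis. Differentiability alone does not even define the limit. For $f=4x_1x_2$ on the unit square and $\psi(y)=y_1^2-y_2^2$, the expectation $E\psi(s(X))$ has the form $\infty-\infty$.

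## 4. THE INFORMATION IN THE LEARNING MODEL

We observe $n$ independent pairs $(X_k,\theta_k)$ with density $f(x\mid\theta)\phi(\theta)$, where $x$ ranges over a bounded interval $(a,b)$. Put

$$\sigma(x,\theta)=\partial_\theta\log f(x\mid\theta),\qquad I(\theta)=\int_a^b\sigma(x,\theta)^2f(x\mid\theta)\,dx .$$

Divide $(a,b)$ into $N\to\infty$ intervals $I_i$ of length $\epsilon=(b-a)/N$. Let $J$ be the interval with centre $\theta_0$ and length $\delta\sim\gamma/N$, where $\gamma>0$, and put $b_\theta=\lim\delta/\epsilon$.

Let $\nu_i$ be the number of pairs in $B_i=I_i\times J$, and $\bar\theta_i$ the mean of their second coordinates. Define $\nu$ and $\bar\theta$ in the same way for $(a,b)\times J$. With the value $0$ for empty cells, put

$$T_i=\frac{\bar\theta_i-\theta_0}{\frac1{12}\epsilon\delta b_\theta},\qquad S=\frac{\bar\theta-\theta_0}{\frac1{12}\delta^2},\qquad \hat I_n=\sum_{i=1}^N(T_i-S)^2\frac{\nu_i}\nu ,$$

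where all ratios $\nu_i/\nu$ are $0$ if $\nu=0$. Expanding the square gives the three-term estimator (4.3) of [16]. Here $T_i$ is the $\theta$-component of $T(B_i)$, and we write $t_i$ for the $\theta$-component of $t(B_i)$.

We use two more standard facts.

*Bernstein's inequality* [3, Chapter 2]. If $\bar W$ is the mean of $\nu$ independent copies of $W\in[0,M]$ and $EW=v$, then

$$P(|\bar W-v|>\eta)\le2\exp\Big(-\frac{\nu\eta^2}{2M(v+\eta)}\Big). \tag{4.1}$$

*Pratt's dominated convergence theorem* [12]. If $0\le F_n\le H_n$, $F_n\to F$ and $H_n\to H$ pointwise, and $\int H_n\to\int H<\infty$, then $\int F_n\to\int F$.

**THEOREM 4.1.** *Let $f(x\mid\theta)$ and $\phi(\theta)$ be positive and continuously differentiable for $x\in(a,b)$ and $\theta$ near $\theta_0$. Let $I(\theta)$ be finite and continuous at $\theta_0$. If $N=o(n^{1/4})$, then $\hat I_n\to I(\theta_0)$ with probability one.*

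This includes both cases of [16]: stochastic convergence for $N=o(n^{1/4})$, and convergence with probability one for $N\approx kn^{1/4-\rho}$.

**PROOF.** Put $g=\phi'(\theta_0)/\phi(\theta_0)$ and

$$D=\sum_i(T_i-t_i)^2\frac{\nu_i}\nu,\qquad V=\sum_i(t_i-g)^2\frac{\nu_i}\nu .$$

The triangle inequality gives

$$\big|\hat I_n^{1/2}-V^{1/2}\big|\le D^{1/2}+|S-g| . \tag{4.2}$$

Since $n\delta^3\asymp n/N^3\ge n^{1/4}$ for large $n$, Theorem 2.1 b) applied to $\phi$ gives $S\to g$ with probability one. It remains to show that $V\to I(\theta_0)$ and $D\to0$.

*The mean of $V$.* For $x\in I_i$ put

$$t(x)=t_i,\qquad q(x)=P(B_i\mid\theta\in J)/\epsilon,\qquad H_n(x)=q(x)\,E[1+\sigma^2\mid B_i].$$

Given $\nu\ge1$, $V$ is the mean of $\nu$ independent copies of a variable in $[0,K/\delta^2]$ whose expectation is

$$v=\int_a^b(t(x)-g)^2q(x)\,dx .$$

For each $x$, Lemma 1.1 a) and continuity give

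$$t(x)-g\to\sigma(x,\theta_0),\qquad q(x)\to f(x\mid\theta_0),\qquad H_n(x)\to\big(1+\sigma(x,\theta_0)^2\big)f(x\mid\theta_0).$$

The $\theta$-component of $s$ is $\sigma+\phi'/\phi$, and $\phi'/\phi$ is bounded on $J$. Lemma 1.1 b) therefore gives $(t-g)^2q\le KH_n$. Moreover,

$$\int H_n=E[1+I(\theta)\mid\theta\in J]\to1+I(\theta_0).$$

Pratt's theorem yields $v\to I(\theta_0)$.

*The random errors.* Fix $\eta>0$. Since $v$ is bounded, (4.1) gives

$$P(|V-v|>\eta\mid\nu)\le2e^{-c\delta^2\nu}.$$

For $D$, let $L=12/(\epsilon b_\theta)\asymp1/\delta$, which is the length of the range of $T_i$. Given the cells of the observations, the variables $Z_i=\nu_i(T_i-t_i)^2/L^2$ are independent, and (2.1) says that $P(Z_i>u)\le2e^{-2u}$. Hence, conditionally,

$$Ee^{Z_i}\le1+\int_0^\infty e^u\cdot2e^{-2u}\,du=3 .$$

Markov's inequality for $\exp\sum_iZ_i=\exp(\nu D/L^2)$ then gives

$$P(D>\eta\mid\nu)\le3^Ne^{-c\delta^2\nu}.$$

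Average both bounds over $\nu$ by (2.2), with $\pi\sim\phi(\theta_0)\delta$:

$$P(|V-v|>\eta)+P(D>\eta)\le(2+3^N)\exp(-cn/N^3).$$

Since $N=o(n/N^3)$, the right side is eventually at most $\exp(-cn^{1/4}/2)$. The Borel–Cantelli lemma completes the proof. ∎

**REMARK 4.1.** The hypothesis on $I$ holds whenever the densities are positive and continuously differentiable on the closed strip $[a,b]\times\bar J$. It can also be replaced by the uniform boundedness of the $t_i$ used in [16]. In that case, apply Pratt's theorem with $H_n=q$.

Smoothness on the open strip is not enough by itself. Let $(a,b)=(0,1)$, let $\theta$ be uniform on $(-\frac14,\frac14)$, and take $\theta_0=0$ and $\delta=2/N$. Choose a smooth nonzero $G\ge0$, supported in $(1,3)$, with $|G'|<1$. Put

$$f(x\mid\theta)=1+G'(x/\theta)\quad(\theta>0),\qquad f(x\mid\theta)=1\quad(\theta\le0).$$

This density is positive and smooth for $x\in(0,1)$, and $I(0)=g=0$. For the first cell, $P(B_1)\asymp N^{-2}$ and

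$$\iint_{B_1}\theta f(x\mid\theta)\,dx\,d\theta=N^{-3}\int_0^1u^2G(1/u)\,du>0 .$$

Thus $t_1\asymp N$, while $\nu_1/\nu$ is of order $1/N$ in probability. So $V\ge t_1^2\nu_1/\nu\to\infty$ stochastically. The proofs that $D\to0$ and $S\to g$ did not use the hypothesis on $I$, so (4.2) gives $\hat I_n\to\infty$ stochastically.

## 5. REFERENCES

1) BHATTACHARYA, P.K.: Estimation of a probability density function and its derivatives. Sankhyā A 29 (1967), p. 373–382.

2) BICKEL, P.J.: On adaptive estimation. Ann. Statist. 10 (1982), p. 647–671.

3) BOUCHERON, S., LUGOSI, G., and MASSART, P.: Concentration Inequalities. Oxford University Press (2013).

4) CAO, W., DYTSO, A., FAUSS, M., POOR, H.V., and FENG, G.: Nonparametric estimation of the Fisher information and its applications. arXiv:2005.03622 (2020).

5) CHENG, Y.: Mean shift, mode seeking, and clustering. IEEE Trans. Pattern Anal. Mach. Intell. 17 (1995), p. 790–799.

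6) CSÁKI, E., and VINCZE, I.: A lemma on real functions and its application in the nonparametric theory. Proc. IASPS Symposium in honour of Jerzy Neyman, Warsaw (1975), p. 83–92. Cited after [16].

7) FUKUNAGA, K., and HOSTETLER, L.D.: The estimation of the gradient of a density function, with applications in pattern recognition. IEEE Trans. Inform. Theory 21 (1975), p. 32–40.

8) GYÖRFI, L., KOHLER, M., KRZYŻAK, A., and WALK, H.: A Distribution-Free Theory of Nonparametric Regression. Springer (2002).

9) HOEFFDING, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58 (1963), p. 13–30.

10) HOFMEYR, D.: Efficient estimation of high information projections using nearest neighbours. arXiv:2608.25887 (2026).

11) MÜLLER, H.-G., and YAN, X.: On local moments. J. Multivariate Anal. 76 (2001), p. 90–109.

12) PRATT, J.W.: On interchanging limits and integrals. Ann. Math. Statist. 31 (1960), p. 74–77.

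13) RUDIN, W.: Real and Complex Analysis, third edition. McGraw-Hill (1987).

14) STRÄHL, C., ZIEGEL, J.F., and DÜMBGEN, L.: Local estimation of a multivariate density and its derivatives. arXiv:1812.09322 (2018).

15) VINCZE, I.: Determination of distributions by means of their conditional expectations (Hungarian). MTA III Oszt. Közl. 4 (1954), p. 513–523. Cited after [16].

16) WINZER, N.: Non parametric estimation of the gradient of the density function in the multivariate case. Notas de Matemática 40, Universidad de Los Andes, Mérida (1980).
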